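# Stochastic knapsack with simple penalties and arbitrary discrete weights: strong NP-hardness and an almost pseudo-polynomial approximation scheme

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the knapsack problem with independent random weights and capacity and a linear penalty on the expected overflow. Fortz, Labbé, Louveaux and Poss proved it weakly $\mathcal{NP}$-hard and solved three special cases in pseudo-polynomial time. We reduce a class containing these cases to one ordinary knapsack problem. We then allow arbitrary finite distributions on the nonnegative integers. For fixed $\epsilon$, we obtain a fraction $1-\epsilon$ of the optimal net profit in time $\Delta^{O((\log\log\Delta)^3)}$ times a polynomial in the input length, where $\Delta$ is polynomial in the unary size of the instance. Three lower bounds complement this result. They hold even if the capacity is fixed and all items have the same profit, mean and variance. The problem is strongly $\mathcal{NP}$-hard. With $n$ items and binary data, it is $\mathcal{NP}$-hard to approximate within $n^{1-\gamma}$ for every $\gamma>0$. Under the Exponential Time Hypothesis, our exponent of $\Delta$ is optimal for small fixed $\epsilon$, up to a power of $\log\log\Delta$.

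**Keywords** Stochastic programming · Knapsack problem · Pseudo-polynomial algorithm · Approximation scheme · Strong NP-hardness

## 1 Introduction

Orders, projects and loads must often be accepted before their resource consumption is known. The basic model for such decisions is a knapsack problem with random weights and capacity. One can bound the probability of overflow, as in the chance-constrained problem [4], or pay for each unit of overflow. This paper concerns the second model, known as simple recourse.

Cohn and Barnhart [3] formulated the problem for Gaussian weights. Later work developed branch-and-bound methods for that case [13,16], dynamic programs over means and variances [18], and sampling methods [12]. For Bernoulli weights, Kehne *et al.* [11] give a constant-factor approximation that is polynomial when the probabilities are bounded away from zero. For general distributions, Li and Deshpande [14] and Li and Yuan [15] approximate expected utilities with an additive error. An additive error gives no ratio here, because revenue and penalty can nearly cancel.

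Our starting point is the complexity study of Fortz *et al.* [7]. They prove weak $\mathcal{NP}$-hardness and give pseudo-polynomial algorithms for three cases: fixed weights with uniform capacity under a sign condition, subset sum with fixed weights, and subset sum with Gaussian weights whose variances are $\lambda\le1$ times their means. This leaves open what can be done for other distributions. We prove the following.

- Weights that are convolution powers of one nonnegative or Gaussian distribution lead to a single ordinary knapsack problem, for arbitrary profits and nonnegative random capacity (Theorem 1). This includes the three cases of [7].
- Arbitrary independent, nonnegative, discrete weights and capacity admit a $(1-\epsilon)$-approximation in almost pseudo-polynomial time (Theorem 2). For fixed $\epsilon$ and polynomially bounded data, the time is $n^{O((\log\log n)^3)}$. Neither the capacity nor the penalty is relaxed.
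- Unless $\mathcal P=\mathcal{NP}$, this discrete problem has no exact pseudo-polynomial algorithm and no polynomial $n^{1-\gamma}$-approximation, even in the subset sum case (Theorem 3).

The last two are the main results. To our knowledge, no relative approximation scheme for general distributions was known, and neither was either hardness statement.

The scheme uses several existing ideas. Separating a few large items from a compound Poisson remainder comes from [15]. The recursion has the shape of the recursive greedy algorithm of Chekuri and Pál [2]. Trimming partial solutions and rounding monotone functions to staircases are classical; see [6,8]. The new point is to charge every rounding error to the *net* profit, while keeping both the recursion depth and the number of staircases small.

Section 2 sets up the model. Section 3 treats the exact cases, Section 4 the approximation scheme, and Section 5 the lower bounds. Section 6 lists open questions.

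## 2 The model

### 2.1 The knapsack problem

Item $i\in\{1,\dots,n\}$ has profit $p_i$ and random weight $a_i$. The capacity is $a_0\ge0$, and $a_0,\dots,a_n$ are independent. Given a unit penalty $K>0$, the problem is

$$\text{(SKP)}\qquad Z^*=\max_{x\in\{0,1\}^n}Z(x),\qquad Z(x)=\sum_i p_ix_i-K\,\mathbb E\Big(\sum_i a_ix_i-a_0\Big)^+ .$$

For nonnegative weights, assuming $a_0\ge0$ loses nothing in exact optimization, since replacing $a_0$ by $a_0^+$ shifts $Z$ by a constant. We identify items and sets with their incidence vectors.

An instance $\mathcal I$ is *discrete* if the weights take values in $\{0,\dots,W\}$, the capacity is an integer, all distributions are listed explicitly, and all data are rational. Its binary length is $|\mathcal I|$. Let $z_{\max}=\max_iZ(i)$. By (2) below, $Z(S)\le\sum_{i\in S}Z(i)$, so $x=0$ is optimal if $z_{\max}\le0$. Otherwise $z_{\max}\le Z^*\le nz_{\max}$, and we put

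$$\Delta=16\,nW\max\{1,K/z_{\max}\}.$$

Suppose that $p$ and $K$ are integral and that the probabilities of each variable have a common denominator at most $q$. Then $z_{\max}\ge q^{-2}$, so $\Delta\le16nWKq^2$.

### 2.2 Marginal values

Consider a discrete instance. A *bundle* $A$ consists of a profit $p_A$ and a nonnegative integer random load $X_A$ with finite mean. The sum $A+B$ adds the profits and independent copies of the loads. Define

$$Z(A)=p_A-K\mathbb E(X_A-a_0)^+,\qquad Z(A\mid B)=Z(A+B)-Z(B).$$

Let $C_B=(a_0-X_B)^+$ be the residual capacity, and let $m_A(c)=K\,\mathbb E\min(X_A,c^+)$. Adding $A$ to $B$ increases the overflow by $(X_A-C_B)^+$, so

$$Z(A\mid B)=p_A-K\mathbb EX_A+\mathbb E\,m_A(C_B).\tag{1}$$

Since $C_{B+R}=(C_B-X_R)^+$, every bundle $R$ satisfies

$$Z(A\mid B+R)=Z(A\mid B)-\mathbb E\,\psi_A^B(X_R),\qquad \psi_A^B(r)=\mathbb E\big[m_A(C_B)-m_A(C_B-r)\big].\tag{2}$$

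The function $\psi_A^B$ is nondecreasing and vanishes at $0$. In particular, marginal values can only decrease when load is added.

A vector $x\in[0,1]^n$ defines two bundles of profit $p\cdot x$. The first, also written $x$, contains each item $i$ independently with probability $x_i$. Its value $Z(x)$ is multilinear, so $x$ can be rounded to a binary vector, one coordinate at a time, without loss. The second, $\Pi(x)$, contains a Poisson number, with mean $x_i$, of independent copies of each item $i$. We have

$$Z(x\mid B)\ge Z(\Pi(x)\mid B).\tag{3}$$

Indeed, by (2) the value is a concave function $\phi$ of the number $\nu$ of copies of an item. Hence $\mathbb E\phi(\nu)\le\phi(0)+(\phi(1)-\phi(0))\mathbb E\nu$, and we apply this to each item in turn. Finally, if $\phi$ has bounded increments, differentiating the Poisson probabilities gives

$$\frac{\partial}{\partial x_i}\mathbb E\phi(X_{\Pi(x)})=\mathbb E\big[\phi(X_{\Pi(x)}+a_i)-\phi(X_{\Pi(x)})\big].\tag{4}$$

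## 3 Pseudo-polynomial cases

In this section $a_i$ is a sum of $w_i\in\{1,\dots,W\}$ independent copies of one variable $\xi$. Then $Z(x)=p\cdot x-h(w\cdot x)$, where $h(t)=K\mathbb E(\xi_1+\dots+\xi_t-a_0)^+$.

**Theorem 1** *Suppose that either $\xi\ge0$ has finite mean and $t_0=0$, or $\xi\sim\mathcal N(1,\lambda)$ with $\lambda>0$ and $t_0=\lceil\lambda\rceil$. For arbitrary profits and arbitrary $a_0\ge0$, (SKP) reduces to one 0–1 knapsack problem with at most $n+2W$ items of weight at most $W$. The reduction uses $\tilde O(n+W+t_0^2)$ arithmetic operations and $O(W+t_0+\log n)$ evaluations of $h$.*

*Proof* We first show that $h$ is nondecreasing, and convex on the integers $t\ge t_0$. For $\xi\ge0$, this holds because $(s+\xi-a_0)^+-(s-a_0)^+$ is nonnegative and nondecreasing in $s$. For Gaussian $\xi$, condition on $a_0=c$, and let $\rho$ be the density of $Y\sim\mathcal N(t,\lambda t)$ at $c$. The first two derivatives of $\mathbb E(Y-c)^+$ in $t$ are

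$$P(Y>c)+\frac{\lambda\rho}{2}\qquad\text{and}\qquad \rho\,\frac{(t+c)^2-\lambda t}{4t^2}.$$

The first is positive, and the second is nonnegative for $t\ge\lambda$.

For loads $w\cdot x<t_0$, only the $\lfloor t_0/w\rfloor$ most profitable items of each weight $w$ matter. The usual dynamic program handles these loads in $\tilde O(n+t_0^2)$ operations.

For the other loads, sort the items by decreasing $p_i/w_i$. Let $P(t)$ be the largest profit of a fractional solution of load $t$. It is concave, and at the prefix sums of $w$ it is attained by binary vectors. Binary search finds an integer maximizer $t^*$ of $P-h$ on $[t_0,\sum w_i]$. Suppose that $x$ has load $t\ge t_0$ with $|t-t^*|>W$. Some prefix sum lies between $t$ and $t^*$ and within $W$ of $t^*$, and by concavity that prefix is at least as good as $x$. It therefore suffices to consider loads in

$$[\underline t,\overline t]=\Big[\max(t_0,t^*-W),\ \min\Big(\sum w_i,t^*+W\Big)\Big].$$

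Take a knapsack of capacity $\overline t$. For $j=1,\dots,\overline t-\underline t$, add an item of weight one and profit $h(\overline t-j+1)-h(\overline t-j)$. These profits are nonnegative and nonincreasing in $j$. The best completion of a vector $x$ of load $t\le\overline t$ thus has value $p\cdot x+h(\overline t)-h(\max(t,\underline t))$. This is at most $Z(x)+h(\overline t)$, with equality for $t\in[\underline t,\overline t]$. □

With integer profits, the resulting knapsack problem takes $\tilde O(n+W^2)$ arithmetic operations [1,10]. If these integers have magnitude $(n+W)^{O(1)}$, it takes time $\tilde O(n+W^{1.835})$ [19, Corollary 1.3].

For fixed weights, integer data and a capacity uniform on $[\underline{a_0},\overline{a_0}]$, the function $2(\overline{a_0}-\underline{a_0})h$ is integral and has a closed form. These bounds then apply with no sign condition, whereas Theorem 1 of [7] needs such a condition and takes time $O(nK\sum a_i)$. In the two subset sum cases of [7], the gain is that the profits and $\lambda$ are unrestricted.

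## 4 General case

**Theorem 2** *Given a discrete instance with $z_{\max}>0$ and $\epsilon\in(0,1)$, a deterministic algorithm finds $x\in\{0,1\}^n$ with $Z(x)\ge(1-\epsilon)Z^*$ in time*

$$|\mathcal I|^{O(1)}\,\Delta^{O(\epsilon^{-1}\log^3(\epsilon^{-1}\log\Delta))}.$$

The proof occupies this section. It is enough to reach the ratio $1-12\epsilon$ when $1/\epsilon\ge12$ is an integer. We may assume $1/\epsilon\le\Delta$, since otherwise we can enumerate all $2^n\le2^{1/\epsilon}$ solutions.

Scale $p$ and $K$ so that $z_{\max}=1$, and discard the items with $Z(i)\le0$. Then $Z^*\ge1$, and $|Z(i\mid B)|\le\Delta$ for all $i$ and $B$. Put $T=nW$ and replace $a_0$ by $\min(a_0,T)$, which changes no value $Z(x)$. The parameters are

$$L=\ln\Delta,\qquad D=\lceil\log_2(\Delta^2/\epsilon)\rceil,\qquad \nu=4D/\epsilon^3,\qquad k=(D+1)\nu/\epsilon,$$

$$d=\lceil\log_2(2k+1)\rceil,\qquad\delta=\frac{\epsilon}{100d},\qquad\eta=\epsilon2^{-d}.$$

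Thus $d=O(\log(L/\epsilon))$ and $\log(1/\eta)=O(L)$.

### 4.1 Structure of near-optimal solutions

We first show that, at a small loss, all but $k$ items of an optimal solution can be replaced by a Poisson bundle.

**Lemma 1** *There are a set $H$ of at most $k$ items and a vector $y\in[0,1]^n$ vanishing on $H$ such that $Z(H+\Pi(y))\ge(1-4\epsilon)Z^*$.*

*Proof* Let $S^*$ be optimal. If $|S^*|\le k$, take $H=S^*$ and $y=0$. Otherwise, optimality and (2) give $Z(i\mid A)\ge0$ for $i\in S^*$ and $A\subseteq S^*\setminus i$. Build $H\subset S^*$ in $k$ steps, each adding an item of largest marginal value. Every $i\in S:=S^*\setminus H$ then has $Z(i\mid H)\le Z^*/k$. Hence the functions

$$v_i(\tau)=Z(i\mid H+\tau1_{S\setminus i}),\qquad 0\le\tau\le1,$$

are nonincreasing with values in $[0,Z^*/k]$. By multilinearity, $\sum_{i\in S}\int_0^1v_i=Z(S\mid H)$.

Write $\bar F_j(t)=P(a_j>t)$. For each $l=0,\dots,D$, mark the $\nu$ items of $S$ with the largest values of $\max\{t\in\mathbb Z:\bar F_j(t)\ge2^{-l}\}$. If $|S|<\nu$, mark all of $S$. Let $S'$ be the set of unmarked items. At most $\epsilon k$ items are marked, so

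$$\sum_{i\in S'}\int_0^1v_i\ge Z(S\mid H)-\epsilon Z^*.\tag{5}$$

Put $\Pi_\tau=\Pi((1-\epsilon)\tau1_{S'})$. We claim that for $i\in S'$, $\tau\le1-\epsilon$, and nondecreasing $\phi$ with values in $[0,1]$,

$$\mathbb E\phi(X_{\Pi_\tau})\le\mathbb E\phi(X_{\tau1_{S\setminus i}})+nW2^{-D}.\tag{6}$$

Give each $j\in S\setminus i$ an independent arrival time $\tau_j$, uniform on $[0,1]$. For $0\le s\le\tau$, let $Y_s=\sum_{\tau_j\le s}a_j+X_{\Pi_{\tau-s}}$. This interpolates between the two loads in (6). Multilinearity and (4) give

$$\frac{d}{ds}\mathbb E\phi(Y_s)=\sum_{t=0}^{W-1}\mathbb E\Big[\big(\phi(Y_s+t+1)-\phi(Y_s+t)\big)\,b_t\Big],$$

where

$$b_t=\frac1{1-s}\sum_{j:\,\tau_j>s}\bar F_j(t)-(1-\epsilon)\sum_{j\in S'}\bar F_j(t).$$

The increments of $\phi$ lie in $[0,1]$, so it suffices to prove $\mathbb E(-b_t)^+\le n2^{-D}$.

Let $q=\max_{j\in S'}\bar F_j(t)$. Since $b_t\ge-nq$, we may assume $q\ge2^{-D}$. Choose $l$ with $q/2<2^{-l}\le q$. The $\nu$ items marked for this $l$ all have $\bar F_j(t)>q/2$. Therefore

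$$\Sigma:=\sum_{j\in S\setminus i}\min(\bar F_j(t),q)\ \ge\ \frac{\nu q}2+\sum_{j\in S'\setminus i}\bar F_j(t)\ \ge\ \sum_{j\in S'}\bar F_j(t).$$

The sum $\sum_{\tau_j>s}\min(\bar F_j(t),q)$ has independent terms in $[0,q]$ and mean $(1-s)\Sigma\ge\epsilon\nu q/2$. By the Chernoff bound, it falls below $1-\epsilon$ times its mean with probability at most $e^{-\epsilon^3\nu/4}\le2^{-D}$. Outside this event $b_t\ge0$, and $b_t\ge-n$ always. This proves (6).

Apply (6) to $\phi=\psi_i^H/(KW)$. By (2),

$$Z(i\mid H+\Pi_\tau)\ge v_i(\tau)-KnW^22^{-D}\ge v_i(\tau)-\epsilon/n.$$

Take $y=(1-\epsilon)^21_{S'}$. By (4) and the monotonicity of $v_i$,

$$Z(\Pi(y)\mid H)=(1-\epsilon)\int_0^{1-\epsilon}\sum_{i\in S'}Z(i\mid H+\Pi_\tau)\,d\tau\ge(1-\epsilon)^2\sum_{i\in S'}\int_0^1v_i-\epsilon.$$

Add $Z(H)\ge0$, and use (5) and $Z^*\ge1$. □

### 4.2 Rounding the interaction functions

By (2), a partial solution affects the rest of the knapsack only through its function $\psi$. We now show that few of these functions are essentially different.

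Let $\mathcal M$ be the set of concave nondecreasing functions $m:\{0,\dots,T\}\to[0,\Delta]$ with $m(0)=0$, extended by zero to negative arguments. For a nonnegative measure $\pi$ on $\{0,\dots,T\}$ of mass at most one, put

$$\Psi_\pi m(r)=\sum_c\pi_c\,[m(c)-m(c-r)].$$

This function is constant for $r\ge T$, so we only record it on $\{0,\dots,T\}$.

**Lemma 2** *Given a rational $\pi$, one can list a family $\mathcal G_\pi$ of at most $Q=\exp(O(\delta^{-1}L\log(L/\delta)))$ functions with the following property. For every $m\in\mathcal M$ and each $\phi\in\{m,\Psi_\pi m\}$, some $g\in\mathcal G_\pi$ satisfies*

$$\phi\le g\le(1+\delta)\phi+\eta.$$

*The time is polynomial in $Q$ and the length of $\pi$.*

*Proof* Put $\eta'=\eta/2$. Suppose that $\{0,\dots,T\}$ is partitioned into $O(L/\delta)$ intervals, on each of which $\phi+\eta'$ varies by a factor at most $1+\delta/3$. On each interval, round the maximum of $\phi+\eta'$ up to the form $\eta'(1+\delta/3)^j$. The resulting staircase $g$ satisfies

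$$\phi+\eta'\le g\le(1+\delta)(\phi+\eta'),$$

and each of its values has $O(L/\delta)$ choices. It remains to list enough partitions.

For $\phi=m$, one geometric partition, with $\{0\}$ as a separate interval, suffices. Indeed, concavity gives $m(c')\le(c'/c)m(c)$ for $1\le c\le c'$. Let $\tilde m$ be the resulting staircase.

Now let $\phi=\Psi_\pi m$ and $\gamma=\delta/15$. Define $M(r)=\sum_{c\le r}\pi_cm(c)$, and define $\tilde M$ likewise from $\tilde m$. Cut $\{0,\dots,T\}$ greedily into $O(L/\delta)$ blocks on which $\tilde M+\eta'$ varies by a factor at most $1+\gamma$. The blocks depend only on $\tilde m$ and $\pi$. Since $\tilde M\le2(M+\eta')$, each block $[s,t]$ satisfies

$$M(t)-M(s)\le\tilde M(t)-\tilde M(s)\le3\gamma(M(s)+\eta').$$

On this block, the function

$$\chi(r)=\eta'+M(s)+\sum_{c>t}\pi_c[m(c)-m(c-r)]$$

is positive, nondecreasing and convex. It differs from $\phi+\eta'$ only by the terms with $s<c\le t$, so $\chi\le\phi+\eta'\le(1+3\gamma)\chi$.

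Subdivide the block from the right, starting with $u=t$. If $\chi(s)\ge(1-\gamma)\chi(u)$, take $[s,u]$ as the last interval. Otherwise, let $j$ be least with $\chi(u-j)<(1-\gamma)\chi(u)$, and let $2^e\le j<2^{e+1}$. Take the interval $(u-2^e,u]$ and continue from $u-2^e$.

On each interval, $\phi+\eta'$ varies by a factor at most $(1+3\gamma)/(1-\gamma)\le1+\delta/3$. Moreover, convexity gives $\chi(u-2^e)\le(1-\gamma/2)\chi(u)$. The number of intervals in the block is thus at most

$$1+\frac2\gamma\ln\frac{\chi(t)}{\chi(s)}\le7+\frac2\gamma\ln\frac{\phi(t)+\eta'}{\phi(s)+\eta'}.$$

As $\phi$ is nondecreasing, the total over all blocks is $O(L/\delta)$. The partition is determined by $\tilde m$ and a word of this length whose letters are exponents $e$ or an end-of-block symbol. There are $O(L)$ letters, so we can list all such words. □

### 4.3 Optimizing over Poisson bundles

Fix $B$ and write $C=C_B$. We split the value of a Poisson bundle into three terms, each of the order of the net value, so that each can be approximated separately. Let $\bar m_x=\sum_ix_im_i$. For a threshold $b\in\{0,\dots,T\}$ and a bundle $R$, define

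$$\begin{aligned}
\ell_i&=p_i-K\mathbb Ea_i+\mathbb E[m_i(C);\,C>b],\\
V_R(x)&=\mathbb E[m_{\Pi(x)}(C-X_R);\,C\le b],\\
I_R(x)&=\mathbb E[\bar m_x(C)-m_{\Pi(x)}(C-X_R);\,C>b].
\end{aligned}$$

By (1),

$$Z(\Pi(x)\mid B+R)=\ell\cdot x+V_R(x)-I_R(x).\tag{7}$$

Let $\pi^b$ be the law of $C$ restricted to values above $b$, and put $\bar\psi_x=\Psi_{\pi^b}\bar m_x$. Both $\bar m_x$ and $\bar\psi_x$ are linear in $x$. By (4), the derivatives in any direction $z$ are

$$\partial_zV_R(x)=\mathbb E[\bar m_z(C-X_R-X_{\Pi(x)});\,C\le b],\qquad\partial_zI_R(x)=\mathbb E\,\bar\psi_z(X_R+X_{\Pi(x)}).\tag{8}$$

In particular $I_R\ge0$, $0\le V_R\le V_0$, and $V_R$ is concave along rays from the origin.

**Lemma 3** *Let $y\in[0,1]^n$ satisfy $\sum_iy_iZ(i\mid B+\Pi(y))\ge0$. Then, for some threshold $b$,*

$$V_0(y)+I_0(y)\le24\,Z(\Pi(y)\mid B).$$

*Proof* Write $m=\bar m_y$, $X_\tau=X_{\Pi(\tau y)}$ and $u_c(\tau)=K\mathbb E\min(X_\tau,c)$. By (4), $u_c'(\tau)=\mathbb E\,m(c-X_\tau)$, so $u_c$ is concave. Put $e_c=u_c(1)-u_c'(1)$ and $F(\tau)=Z(\Pi(\tau y)\mid B)$. The hypothesis says that $F'(1)\ge0$. Hence (1) gives

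$$\mathbb E\,e_C=F(1)-F'(1)\le F(1).$$

Let $b$ be the largest $c\le T$ with $m(c)\ge4Kc$. By concavity, this inequality holds for all $0\le c\le b$. It suffices to prove $u_c(1)\le24e_c$ for $c\le b$, and $m(c)-u_c(1)\le24e_c$ for $c>b$. Both are trivial when $m(c)=0$.

Let $1\le c\le b$. Using $\frac12\min(s,1)\le1-e^{-s}\le\min(s,1)$ and the Laplace transform of $X_{1/2}$, we obtain

$$\frac{u_c(1/2)}{Kc}\ge1-\exp\Big(-\frac12\sum_iy_i\,\mathbb E(1-e^{-a_i/c})\Big)\ge1-e^{-m(c)/(4Kc)}\ge1-e^{-1}.$$

Since $u_c$ is concave and $u_c(1)\le Kc$, it follows that $e_c\ge2u_c(1/2)-u_c(1)\ge Kc/4\ge u_c(1)/4$.

Let $c>b$, and put $\omega(r)=1-m(c-r)/m(c)$. This function is convex on $[0,c]$, vanishes at $0$, and equals $1$ for $r\ge c$. Consequently $\omega(r)\le\min(r,c)/c$, and

$$\omega(r+r')\ge\min(1,\omega(r)+\omega(r'))\ge\omega(r)+\omega(r')-\omega(r)\omega(r').$$

The function $\phi(\tau)=\mathbb E\omega(X_\tau)=1-u_c'(\tau)/m(c)$ is nondecreasing. The first inequality gives

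$$\phi(1/8)\le\frac{u_c(1/8)}{Kc}\le\frac{m(c)}{8Kc}\le\frac12 .$$

The second, applied to two independent copies of $X_{1/8}$, then gives $\phi(1)\ge\phi(1/4)\ge\frac32\phi(1/8)$. Therefore

$$e_c=m(c)\int_0^1(\phi(1)-\phi(\tau))\,d\tau\ge\frac{m(c)\phi(1)}{24}\ge\frac{m(c)}{24}\int_0^1\phi=\frac{m(c)-u_c(1)}{24}.\qquad\square$$

We now state the guarantee that the recursion maintains. Let $J$ be an interval of items, possibly empty. A *$0$-plan* on $J$ is a single item of $J$ or a bundle $\Pi(y)$ with $y\in[0,1]^J$. A *$j$-plan* on $J$ is a sum of $(j-1)$-plans on two consecutive intervals that partition $J$. Put

$$\alpha_j=(1+98\delta)(1+\delta)^j,\qquad\eta_j=(7\cdot2^j-1)\eta.$$

Let $B\in[0,1]^n$ be supported to the left of $J$. A list of vectors in $[0,1]^J$ is *$j$-good for $(B,J)$* if, for every $j$-plan $A$ on $J$ and every bundle $R$, it contains an $x$ with

$$Z(x\mid B+R)+(\alpha_j-1)Z(x\mid B)\ge Z(A\mid B+R)-\eta_j.\tag{9}$$

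All vectors in our lists have coordinates that are multiples of $\zeta=1/\lceil n\Delta/\eta\rceil$.

**Lemma 4** *A $0$-good list of at most $n+1+(T+1)Q^2$ vectors can be found by solving $(T+1)Q^2$ linear programs.*

*Proof* Start with $0$ and the single items of $J$. For every $b$ and all $g,g'\in\mathcal G_{\pi^b}$, solve

$$\max\{\ell\cdot x:\ x\in[0,1]^J,\ \ \bar\psi_x\le g,\ \ \bar m_x\ge g'-\eta\}.\tag{10}$$

If (10) is feasible, round an optimal solution down to multiples of $\zeta$ and add it to the list. The rounding changes every value $Z(x\mid\cdot)$ by at most $\eta$.

If $Z(A\mid B+R)\le0$, then $x=0$ satisfies (9), so assume that this value is positive. If $A$ is a single item, then $Z(A\mid B)>0$ by (2), and $x=A$ satisfies (9).

Let $A=\Pi(y)$. Replace $y$ by the multiple $\tau y$, $0<\tau\le1$, that maximizes $Z(\Pi(\tau y)\mid B+R)$. Then $\sum_iy_iZ(i\mid B+R+\Pi(y))\ge0$, so by (2) Lemma 3 applies. Take its threshold $b$, and put $F=Z(\Pi(y)\mid B)\ge0$ and $\theta=1/(1+\delta)$. Lemma 2 supplies $g$ and $g'$ with

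$$\bar\psi_{\theta y}\le g\le\bar\psi_y+\eta,\qquad\bar m_{\theta^2y}\le g'\le\bar m_{\theta y}+\eta.$$

Thus $\theta y$ is feasible in (10), and the optimal solution $\hat x$ satisfies

$$\ell\cdot\hat x\ge\theta\,\ell\cdot y,\qquad\bar\psi_{\hat x}\le\bar\psi_y+\eta,\qquad\bar m_{\hat x}\ge\bar m_{\theta^2y}-\eta.$$

Integrate (8) along the segments from $y$ and from $\theta^2y$ to $\hat x$. For every bundle $R'$, this gives

$$I_{R'}(\hat x)\le I_{R'}(y)+\eta,\qquad V_{R'}(\hat x)\ge V_{R'}(\theta^2y)-\eta\ge\theta^2V_{R'}(y)-\eta.$$

By (7), $\ell\cdot y\le F+I_0(y)$. Passing from $y$ to $\hat x$ in (7) therefore loses at most

$$\delta\big(F+I_0(y)+2V_0(y)\big)+2\eta\le49\delta F+2\eta.$$

By (3), the rounded vector $x$ satisfies

$$Z(x\mid B+R')\ge Z(\Pi(y)\mid B+R')-49\delta F-3\eta.$$

For $R'=0$ this yields $Z(x\mid B)\ge F/2-3\eta$, and so $98\delta\,Z(x\mid B)\ge49\delta F-3\eta$. Adding the inequality for $R'=R$ gives (9) with $\eta_0=6\eta$. □

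### 4.4 The recursion

**Algorithm 1:** `list`$(j,B,J)$

1. If $j=0$, return the list of Lemma 4.
2. Consider each partition of $J$ into a left interval $J_1$ and a right interval $J_2$, either possibly empty. For each $x^1$ in `list`$(j-1,B,J_1)$ and each $x^2$ in `list`$(j-1,B+x^1,J_2)$, form the candidate $x^1+x^2$.
3. Let $\pi$ be the law of $C_B$. For each $g\in\mathcal G_\pi$, keep one candidate $x$ that maximizes $Z(x\mid B)$ subject to $\psi_x^B\le g$, if there is one.
4. Return the kept candidates and $0$.

**Lemma 5** *The output of* `list`$(j,B,J)$ *is $j$-good for $(B,J)$.*

*Proof* We use induction on $j$. Let $A=A_1+A_2$, where $A_1$ and $A_2$ are $(j-1)$-plans on $J_1$ and $J_2$. Apply the induction hypothesis to $A_1$ with the bundle $A_2+R$, obtaining $x^1$. Then apply it to $A_2$ with the base $B+x^1$ and the bundle $R$, obtaining $x^2$. The two inequalities read

$$\begin{aligned}
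Z(B+x^1+A_2+R)+(\alpha_{j-1}-1)Z(x^1\mid B)&\ge Z(B+A+R)-\eta_{j-1},\\
Z(B+x^1+x^2+R)+(\alpha_{j-1}-1)Z(x^2\mid B+x^1)&\ge Z(B+x^1+A_2+R)-\eta_{j-1}.
\end{aligned}$$

Add them and use (2). The candidate $z=x^1+x^2$ satisfies

$$\Phi:=\alpha_{j-1}Z(z\mid B)-\mathbb E\psi_z^B(X_R)\ge Z(A\mid B+R)-2\eta_{j-1}.$$

If $\Phi\le0$, then $x=0$ satisfies (9). Otherwise, note that $\psi_z^B=\Psi_\pi m_z$ with $m_z\in\mathcal M$. By Lemma 2, Step 3 keeps an $x$ with $Z(x\mid B)\ge Z(z\mid B)$ and $\psi_x^B\le(1+\delta)\psi_z^B+\eta$. For this $x$, the left side of (9) equals

$$\alpha_jZ(x\mid B)-\mathbb E\psi_x^B(X_R)\ge(1+\delta)\Phi-\eta\ge\Phi-\eta.$$

Since $\eta_j=2\eta_{j-1}+\eta$, this proves (9). □

*Proof of Theorem 2* The items of $H$ in Lemma 1 and the gaps around them form at most $2k+1\le2^d$ intervals. Hence $H+\Pi(y)$ is a $d$-plan on $\{1,\dots,n\}$. By Lemma 5 with $B=R=0$, the output of `list`$(d,0,\{1,\dots,n\})$ contains an $x$ with

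$$\alpha_dZ(x)\ge(1-4\epsilon)Z^*-7\epsilon\ge(1-11\epsilon)Z^*.$$

As $\alpha_d\le e^\epsilon$, we have $Z(x)\ge(1-12\epsilon)Z^*$. We take the best vector of the list and round it without loss.

We may take $Q\ge\Delta$. Every list has size $Q^{O(1)}$ and every call makes $Q^{O(1)}$ recursive calls, so there are $Q^{O(d)}$ calls in all. All bases and candidates lie on the grid of step $\zeta$. Their load distributions are therefore computed exactly by convolution, with numbers of length polynomial in $|\mathcal I|$ and $\Delta$. The same bound holds for the data of (10). Finally, $d\log Q=O(\epsilon^{-1}d^3L)$, which gives the stated time. □

## 5 Hard cases

Call a discrete instance a *unit instance* if the capacity is fixed, $K$ is an integer, and every item has profit $1$, mean $1$ and variance $1/2$. These are stochastic subset sum instances in the sense of [7], with $\lambda=1/2$. With Gaussian weights, all their items would be identical.

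**Theorem 3** *The following statements hold for unit instances.*

(a) *(SKP) is strongly $\mathcal{NP}$-hard: it is $\mathcal{NP}$-hard when $W$, $K$, $a_0$ and a common denominator of all probabilities are polynomial in $n$. Unless $\mathcal P=\mathcal{NP}$, these instances have no $(1-\epsilon)$-approximation in time polynomial in $n$ and $1/\epsilon$.*

(b) *With binary data, (SKP) is $\mathcal{NP}$-hard to approximate within $n^{1-\gamma}$, for every fixed $\gamma>0$.*

(c) *Under the Exponential Time Hypothesis, there are $\epsilon,c>0$ such that no $(1-\epsilon)$-approximation runs in time $|\mathcal I|^{O(1)}\Delta^{1/(\log\log\Delta)^c}$.*

The exponent in (b) is tight, since the best single item is an $n$-approximation.

Both reductions start from a simple graph with $n$ vertices and edges numbered $1,\dots,m$, where $m\ge1$. Each vertex becomes an item. We prescribe the probabilities of its *large* values, which are at least $3$. Let $\beta_j=\mathbb E[a_i^j;\,a_i\ge3]$. If $\beta_2\le1/8$, we complete the distribution by giving the values $0,1,2$ the probabilities

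$$\tfrac14-\beta_0+\tfrac32\beta_1-\tfrac12\beta_2,\qquad\tfrac12-2\beta_1+\beta_2,\qquad\tfrac14+\tfrac12\beta_1-\tfrac12\beta_2.$$

These are nonnegative because $\beta_0\le\beta_1\le\beta_2$. The total mass is $1$, the mean is $1$ and the second moment is $3/2$, as required.

### 5.1 Polynomially bounded data

*Proof of Theorem 3(a)* We decide whether the graph has an independent set of size $k$, where $1\le k\le n$. Put $M=5m+3$ and $N=M+1$. For a Laurent polynomial $P=\sum_zP_zX^z$, let $\Lambda(P)=\sum_zP_zz^+$. With $\Theta=X-2+X^{-1}$, the number $\Lambda(\Theta P)$ is the constant coefficient of $P$.

Let $U=\sum_{|z|\le M}X^z$. For edge $e$ with ends $u<v$, define

$$D_{u,e}=X^{5e}(1-X)^3,\qquad D_{v,e}=-X^{-5e}(1-X^{-1})^3,$$

and put $P_i=3U+\sum_{e\ni i}D_{i,e}$. The polynomials $D_{i,e}$ have disjoint supports in $[-M,M]$. Hence the coefficients of $P_i$ are nonnegative, and their sum is less than $6N$.

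Three types of products involve the polynomials $D$.

- A product of opposite kinds equals $X^{5(e-e')}\Theta^3$. Its $\Lambda$-value is $6$ if $e=e'$ and $0$ otherwise.
- A product of two of the first kind equals $\Theta X^{5(e+e')+1}(1-X)^4$ and has $\Lambda$-value $0$.
- The product of $U$ with one of the first kind equals $\Theta X^{5e+1}(X^{-M}-X^{M+1})$ and has $\Lambda$-value $0$.

The last two computations also apply to the second kind, after substituting $X^{-1}$ for $X$. With $\alpha=9\Lambda(U^2)\ge12$, we obtain for $i\ne j$

$$\Lambda(P_iP_j)=\alpha+6\cdot\mathbf 1[i\text{ and }j\text{ are adjacent}].\tag{11}$$

Set

$$s=72N^2n^3,\qquad\frac1q=192N^3s^2\alpha(2k-1),\qquad a_0=2Ns,\qquad K=\frac{2}{sq^2\alpha(2k-1)}.$$

Item $i$ takes the large value $s(N+z)$ with probability $q$ times the coefficient of $X^z$ in $P_i$. Then $\beta_2\le24N^3s^2q\le1/8$. Moreover, $K$ is an integer, all probabilities are multiples of $q/4$, and all the numbers are polynomially bounded.

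Let $S$ be a set of items spanning $e(S)$ edges. Let $Y$ be the sum of $(a_i+a_j-a_0)^+$ over the pairs in $S$ whose weights are both large. By (11),

$$\mathbb EY=sq^2\Big[\alpha\binom{|S|}2+6e(S)\Big].$$

We compare $Y$ with the overflow of $S$. If at most one weight is large, both vanish. If exactly two are large, they differ by at most $2n$. In all cases both lie in $[0,2Nsn^2]$. Their expectations thus differ by at most

$$\binom n2(6Nq)^2\cdot2n+n^3(6Nq)^3\cdot2Nsn^2\le sq^2.$$

It follows that, for some $|\vartheta|\le1$,

$$\alpha\big(k-\tfrac12\big)Z(S)=\frac{\alpha k^2}2-\frac\alpha2(|S|-k)^2-6e(S)+\vartheta.$$

The right side is at least $\alpha k^2/2-1$ if $S$ is independent of size $k$, and at most $\alpha k^2/2-5$ otherwise. An approximation with $\epsilon=1/(\alpha k^2)$ therefore finds such a set whenever one exists. □

### 5.2 Binary data

*Proof of Theorem 3(b) and (c)* Put

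$$N=3m+1,\qquad s=2n+1,\qquad W=s(N+m),\qquad\rho=\frac1{24n^2m^3W^2},$$

$$a_0=2Ns-1,\qquad K=n\rho^{-2N}.$$

For edge $e$ with ends $u<v$, give $u$ the index $N+e$ and give $v$ the index $N-e$. For each of its indices $t$, an item takes the large value $st$ with probability $\rho^t$. Then $\beta_2\le mW^2\rho\le1/8$. The small values add up to at most $2n=s-1$. Overflow therefore occurs exactly when the realized indices sum to at least $2N$.

If $S$ contains an edge, it overflows with probability at least $\rho^{2N}$, so $Z(S)\le0$.

If $S$ is independent, no two of its indices sum to $2N$. A single index is less than $2N$, and any three sum to at least $3(N-m)=2N+1$. An overflow thus requires two or three realized indices whose sum is at least $2N+1$. By the union bound, this has probability at most $12m^3\rho^{2N+1}$. The overflow never exceeds $nW$, so the penalty is at most $12n^2m^3W\rho\le1/2$.

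Consequently, a solution of value $z>0$ is an independent set of size at least $z$, and $Z^*$ is within $1/2$ of the independence number. Zuckerman [20] proved that approximating this number within $n^{1-\gamma}$ is $\mathcal{NP}$-hard for every $\gamma>0$. This gives (b).

For (c), combine Dinur's quasi-linear PCP theorem [5] with the linear-size reductions to bounded-degree independent set in [17]. They map a 3-SAT formula with $r$ clauses, in polynomial time, to a graph with $n+m\le r\log^{O(1)}r$ in which some fixed approximation ratio $1-\epsilon_0$ decides satisfiability. A $(1-\epsilon_0/2)$-approximation for our instance achieves this ratio, unless the independence number is bounded by a constant, in which case enumeration suffices.

Here $z_{\max}=1$, so $\log\Delta=O(m\log(nm))\le r\log^{c_0}r$ for some constant $c_0$. With $c=c_0+1$, the running time in (c) would be $2^{o(r)}$. This contradicts the Exponential Time Hypothesis [9]. □

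## 6 Conclusion

The exact algorithms of [7] extend to convolution powers of one nonnegative or Gaussian distribution. Unless $\mathcal P=\mathcal{NP}$, they do not extend to arbitrary discrete distributions, even when profits, means and variances all coincide. For discrete instances and small fixed $\epsilon$, the best exponent of $\Delta$ for a $(1-\epsilon)$-approximation is $O((\log\log\Delta)^3)$. Under the Exponential Time Hypothesis it cannot be lowered to $(\log\log\Delta)^{-c}$ for some constant $c$.

Our exponent is not constant, so the scheme is not pseudo-polynomial in the strict sense. Whether time $|\mathcal I|^{O(1)}\Delta^{f(\epsilon)}$ is possible remains open. The scheme also needs nonnegative weights, so it does not cover Gaussian weights with unrelated means and variances. Its constants are large, and we have not tested it numerically.
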